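\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\MaxVar}{\mathit{MaxVar}}
\newcommand{\uQ}{\underline{Q}}
\def\header{\vspace{2mm}\noindent}

\begin{document}
\title{The Local Privacy Budget for Multidimensional Numeric Data, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mechanisms that collect a tuple in $[-1,1]^d$ under local differential privacy (LDP) are commonly compared by their worst-case noise variance. Wang et al.\ reduced this variance with their Piecewise and Hybrid Mechanisms. Recent work computes the optimum for one attribute, but leaves the multidimensional case open. We determine the smallest budget with which an unbiased mechanism attains worst-case variance $v$. For every $d\ge1$ and every $0<v\le d$, it equals
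$dR(v)+\ln\frac dv+\frac12\ln\frac d{1+v}$
up to an absolute additive constant, where $e^{R(v)}$ is the value of a linear program on the real line that does not involve $d$. For budgets $\epsilon$ above a constant, this gives the optimal variance within a factor $1+O(1/\min\{d,\epsilon\})$. We also give an explicit Ellipsoid Mechanism whose variance, for each fixed $d$ and $\epsilon\to\infty$, is asymptotic to $(\kappa_de^{-\epsilon})^{2/(d+2)}$, and we prove that the explicit constant $\kappa_d$ is optimal. Together, these results give the optimal variance within a factor $1+o(1)$ as $\epsilon\to\infty$, uniformly in $d$.
\end{abstract}

\section{Introduction}

Under local differential privacy, each user randomizes her record before it leaves her device. Suppose that the record consists of $d$ numeric attributes in $[-1,1]$, and that the report is unbiased, with variance at most $v$ in each attribute. The average of $n$ reports then estimates each attribute's mean with mean squared error at most $v/n$. The design problem is to make $v$ small for a given privacy budget $\epsilon$.

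Wang et al.~\cite{Wang} introduced the Piecewise Mechanism (PM) and the Hybrid Mechanism (HM). Their main result is that, for all $d>1$ and $\epsilon>0$, both have a smaller worst-case variance than the mechanism of Duchi et al.~\cite{DJW}. Zhao et al.~\cite{Zhao} lowered the variance further. For $d=1$, Baek et al.~\cite{Baek} compute the optimum numerically with a certificate, and Park et al.~\cite{Park} find it in closed form for $\epsilon\le0.712$. Park et al.\ list larger budgets and $d$-dimensional cubes as open directions.

This paper makes two contributions. Let $\epsilon_d(v)$ be the least budget with which any unbiased mechanism reaches worst-case variance $v$. First, Theorem~\ref{thm:main} shows that for all $d\ge1$ and $0<v\le d$, the budget $\epsilon_d(v)$ is within an absolute constant of
\begin{equation}\label{eq:Psi}
\Psi_d(v)=dR(v)+\ln\frac dv+\frac12\ln\frac d{1+v}.
\end{equation}
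The rate $R(v)$ is defined in Section~\ref{sec:single}. For fixed $v$, the formula reads $dR(v)+\frac32\ln d+O(1)$. For $v>d$ a bounded budget suffices, so the theorem identifies every unbounded term of the budget, however $d$ and $v$ are related.

Second, Theorem~\ref{thm:ell} identifies the remaining constant when $d$ is fixed and $v\to0$, and attains it with a simple mechanism. In this limit, PM and HM spend $4d/(d+2)$ times the necessary budget. Table~\ref{tab} summarizes the results.

\begin{table*}[t]
\centering
\caption{The budget needed for worst-case noise variance $v$ on $[-1,1]^d$. The last column gives matching upper and lower bounds over all unbiased mechanisms. Each $O(1)$ is bounded by an absolute constant.}
\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|l|}
\hline
Setting & Earlier mechanisms & Optimum \\ \hline
all $d\ge1$, $0<v\le d$ & & $dR(v)+\ln\frac dv+\frac12\ln\frac d{1+v}+O(1)$\\ \hline
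$\sqrt d\le v\le d$ & HM: about $4.1\,d/v$ when $1\ll v\ll d$ & $\frac d{2v}+\frac32\ln\frac dv+O(1)$\\ \hline
$v\le d^{-2}$ & HM: $2d\ln\frac1v+O(d)$ & $\frac d2\ln\frac2{\pi ev}+\ln\frac1v+\frac32\ln d+O(1)$\\ \hline
$d$ fixed, $v\to0$ & PM-SUB \cite{Zhao}: $\frac{3d}2\ln\frac1v+O(d)$ & $(1+\frac d2)\ln\frac1v+\ln\kappa_d+o(1)$\\ \hline
\end{tabular}
\end{table*}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:single} studies the one-attribute program that defines $R$. Section~\ref{sec:multi} proves Theorem~\ref{thm:main}, and Section~\ref{sec:ell} presents the Ellipsoid Mechanism. Section~\ref{sec:related} discusses related work and the origin of the techniques, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{mechanism} is a Markov kernel $Q$ that maps $x\in[-1,1]^d$ to a report $Y\sim Q_x$ in $\R^d$.

\begin{definition}
$Q$ satisfies $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. It is \emph{unbiased} if $\E[Y\mid x]=x$ for all $x$. Its \emph{worst-case noise variance} is $\MaxVar(Q)=\sup_{x,j}\Var[Y_j\mid x]$.
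\end{definition}

Let $V_d(\epsilon)$ be the infimum of $\MaxVar$ over unbiased $\epsilon$-LDP mechanisms. Let $\epsilon_d(v)$ be the infimum of the budgets of unbiased mechanisms with $\MaxVar\le v$.

We write $\uQ$ for the largest measure that lies below every $Q_x$. Under $\epsilon$-LDP, each $e^{-\epsilon}Q_x$ is a common lower bound, so
\begin{equation}\label{eq:env}
\uQ\le Q_x\le e^\epsilon\uQ\quad\text{for all }x.
\end{equation}

Throughout, we set
\[
w=\frac1{1+v},\qquad k=dw,\qquad \rho=\sqrt{v(1+v)}.
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. The total mass of a measure $\mu$ is $\|\mu\|$, and $F_\pm=\max\{\pm F,0\}$.

We use two classical inequalities for a sum $S$ of independent variables $\xi_j$; see \cite{Petrov}.

\emph{Berry--Esseen.} If $\sigma^2=\Var[S]>0$, the distribution function of $(S-\E S)/\sigma$ differs from the standard normal one by at most $\sigma^{-3}\sum_j\E|\xi_j-\E\xi_j|^3$.

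\emph{Kolmogorov--Rogozin.} Let $\mathcal L(\xi)=\sup_t\Pr[t\le\xi\le t+1]$. Then $\mathcal L(S)\le C\big(\sum_j(1-\mathcal L(\xi_j))\big)^{-1/2}$.

\section{The Rate of a Single Numeric Attribute}\label{sec:single}

This section defines $R(v)$ by a linear program. We do not solve the program explicitly. Instead, we prove that its primal and dual solutions are regular, uniformly in $v$.

\subsection{Tests and Covers}

\begin{definition}
Fix $v>0$. A \emph{test} is a triple $\tau=(x,\lambda,s)$ with $|x|\le1$, $s\ge0$ and $\lambda x=|\lambda|$, together with the polynomial
\[
q(y)=q_\tau(y)=\lambda(y-x)+s\big(v-(y-x)^2\big).
\]
A \emph{cover} is a finite measure $\mu$ on $\R$ with $\int e^q\,d\mu\ge1$ for every test. Let $N=N(v)$ be the infimum of the masses of covers, and let $R=R(v)=\ln N$.
\end{definition}

A test is \emph{interior} if $|x|<1$, which forces $\lambda=0$. Otherwise it is a \emph{boundary} test. The \emph{size} of a test is $a=|\lambda|\sqrt v+sv$. A report with mean $x$ and variance at most $v$ has $\E q(Y)\ge0$. We use two further facts.

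\header (F1) Let $g$ be a polynomial of degree at most two whose $y^2$-coefficient is $-s\le0$. Expanding $g$ at its maximizer on $[-1,1]$ gives $g=q+\max_{[-1,1]}g-sv$ for a test $q$. So every cover has $\int e^g d\mu\ge e^{g(x)-sv}$ for all $|x|\le1$.

\header (F2) A test satisfies $q\ge a/4$ on an interval of length $\sqrt v/4$ within distance $\sqrt v/2$ of $x$. Indeed, take $\sqrt v/4\le|y-x|\le\sqrt v/2$ on a side where $\lambda(y-x)\ge0$.

\begin{lemma}\label{lem:crude}
We have $R\ge w/2$, $N\ge\sqrt{2/(\pi ev)}$, and $1+\frac1{10v}\le N^2\le1+\frac1v$.
\end{lemma}
\begin{proof}
Apply (F1) to $\pm wy-w^2y^2/2$ at $x=\pm1$, and average. Since $\cosh t\le e^{t^2/2}$, we get $N\ge e^{w/2}$. Integrating the constraints of the tests $(x,0,\frac1{2v})$ over $x\in[-1,1]$ gives $2\le N\sqrt{2\pi ev}$. These two bounds give $N^2\ge1+\frac1{10v}$ for $v\ge1/9$ and $v\le1/9$, respectively.

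For $|x|\le1$, the relative entropy of $\mathcal N(x,v)$ with respect to $\mathcal N(0,1+v)$ is at most $\frac12\ln(1+1/v)$. By the Gibbs inequality $\ln\int e^qd\nu\ge\E_Wq-D(W\|\nu)$, the measure $\mu_G=\sqrt{1+1/v}\;\mathcal N(0,1+v)$ is a cover.
\end{proof}

\subsection{The Dual Solution}

\begin{lemma}\label{lem:dual}
There are an even cover $\mu$ of mass $N$ and a law $\Pi$ on tests, invariant under $(x,\lambda,s)\mapsto(-x,-\lambda,s)$, such that:
\begin{enumerate}
\item[(i)] $h(y):=N\E_\Pi e^{q(y)}\le1$ for all $y$, with equality $\mu$-a.e.;
\item[(ii)] $\int e^qd\mu=1$ for $\Pi$-a.e.\ test;
\item[(iii)] the boundary part of $\Pi$ consists of two atoms $\tau_\pm=(\pm1,\pm\lambda_+,s_+)$, each of some mass $p$;
\item[(iv)] $\Pi$-a.e.\ interior test has $sv\ge1/2$;
\item[(v)] $\int(y-x)^2e^qd\mu=v$ for $\Pi$-a.e.\ test with $s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C\subset C_0(\R)$ be the convex hull of the functions $e^q$ with $s>0$, and let $\delta$ be its distance from $0$ in the supremum norm. Integration against covers gives $\delta\ge1/N$. By the Hahn--Banach theorem, some signed measure of norm one has integral at least $\delta$ on all of $\mathcal C$. Its positive part, divided by $\delta$, is a cover; the tests with $s=0$ follow from $q_{(x,\lambda,s)}\le q_{(x,\lambda,0)}+sv$. Hence $\delta=1/N$, and an optimal cover exists.

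Take finite mixtures of tests with $\sup_y\E e^{q(y)}\to1/N$. Integrating over $|y|\le1+\sqrt v$ and using (F2) gives, for any law on tests,
\begin{equation}\label{eq:expmom}
\E e^{a/4}\le8(1+v^{-1/2})\sup_y\E e^{q(y)}.
\end{equation}
So the mixtures are tight, and a weak limit $\Pi$ has $h\le1$. Symmetrize $\mu$ and $\Pi$. Then replace the tests at each endpoint by their average, which preserves $h\le1$ by Jensen's inequality. This gives (iii). The chain $1\le\E_\Pi\int e^qd\mu=N^{-1}\int h\,d\mu\le1$ gives (i) and (ii).

A test satisfying (ii) minimizes $\int e^qd\mu$ over all tests. If $s>0$, differentiation in $s$ gives (v). An interior such test has $s>0$ because $N>1$. The second derivative in $x$ is then $4s^2v-2s\ge0$, which gives (iv).
\end{proof}

Fix this pair $(\mu,\Pi)$. Let $h_{\rm in}$ and $h_{\rm bd}$ be the contributions of interior and boundary tests to $h$. By (i), every finite measure $\mu'$ satisfies
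\begin{equation}\label{eq:weak}
\E_\Pi\int e^qd\mu'\le\|\mu'\|/N.
\end{equation}

\begin{lemma}\label{lem:mom}
We have $2p\lambda_+=\E_\Pi|\lambda|=2\E_\Pi[sv]\asymp w$. Moreover, $R$ is locally Lipschitz, and $-vR'(v)\asymp w$ a.e.
\end{lemma}
\begin{proof}
Let $\mu'$ be an optimal cover for another variance $v'$. By (F1), $\int e^qd\mu'\ge e^{s(v-v')}$. So (\ref{eq:weak}) and Jensen's inequality give
\begin{equation}\label{eq:subgrad}
R(v')\ge R(v)+(v-v')\E_\Pi s.
\end{equation}
Taking $v'=20v$ and $v'=v/2$ and using Lemma~\ref{lem:crude}, we obtain
\[
\frac1{38}\ln\frac{v+0.1}{v+0.05}\le\E_\Pi[sv]\le\ln\frac{v+2}{v+0.1}.
\]
Thus $\E_\Pi[sv]\asymp w$. The claims on $R$ follow from (\ref{eq:subgrad}) and the same inequality with $v,v'$ exchanged.

Next let $\mu'$ be the image of $\mu$ under $y\mapsto ry$. Applying (F1) to $q(ry)$ at $x$ gives, in the same way,
\[
\E_\Pi\big[(r-1)|\lambda|+(1-r^2)sv-(r-1)^2sx^2\big]\le0.
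\]
Equality holds at $r=1$, so the derivative vanishes there.
\end{proof}

\subsection{Uniform Regularity}

\begin{lemma}\label{lem:reg}
For all $v>0$:
\begin{enumerate}
\item[(i)] $\E_\Pi[e^{sv/4};\,|x|<1]\le Cw^2$;
\item[(ii)] $Np\asymp1$, $\lambda_+\asymp1/\rho$, $s_+\asymp1/\rho^2$, and $q_{\tau_\pm}\le C$;
\item[(iii)] $h(y)\le1/3$ whenever $|y|\ge1+C\rho$;
\item[(iv)] $\mu$ is supported in $I=[-1-C_0\sqrt v,\,1+C_0\sqrt v]$, for an absolute constant $C_0\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $v\le9$, use (\ref{eq:expmom}) and Lemma~\ref{lem:crude}. For $v>9$, a Gaussian integral shows that an interior test with $sv\ge1/2$ has
\[
\int e^qd\mu_G\ge\frac{e^{sv-w/2}}{\sqrt{1+2sv}}\ge1+ce^{sv/4}.
\]
Every other test has integral at least $1$. Also $\|\mu_G\|/N\le\exp(\frac1{2v}-\frac w2)\le1+Cw^2$. Now apply (\ref{eq:weak}).

(ii) Lemma~\ref{lem:mom} gives $p,\lambda_+>0$. Since $h\le1$, we get $s_+>0$ and
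\begin{equation}\label{eq:peak}
\lambda_+\sqrt v\le s_+v+\frac{\lambda_+^2}{4s_+}=\max q_{\tau_+}\le\ln\frac1{Np}.
\end{equation}
If $v$ exceeds a large constant, (i) gives $p\ge1/4$. Lemma~\ref{lem:mom} then gives $\lambda_+\asymp w$ and $s_+\le Cw^2$, and (\ref{eq:peak}) gives $s_+\ge cw^2$. Here $w\asymp1/\rho$.

For the remaining $v$, we have $N\asymp v^{-1/2}$, $\rho\asymp\sqrt v$ and $p\lambda_+\asymp1$. So $t=\lambda_+\sqrt v\asymp1/(Np)$, and (\ref{eq:peak}) gives $e^t\le Ct$. Hence $t\asymp1$. Both summands in (\ref{eq:peak}) are then bounded, so $s_+v\asymp1$.

(iii) For $y\ge1\ge x$ we have $(y-x)^2\ge(y-1)^2+(1-x)^2$. Thus $h_{\rm in}(y)\le e^{-(y-1)^2/(2v)}h_{\rm in}(1)$. By (ii), $h_{\rm bd}$ is a sum of two Gaussian bumps of height at most $1$ and width $O(\rho)$, centered at $\pm(1+O(\rho))$. The claim follows, as $h$ is even.

(iv) By (iii), we may assume that $v$ exceeds a large constant. Lemma~\ref{lem:dual}(v) for $\tau_+$, Chebyshev's inequality and $q_{\tau_+}\le C$ give $\mu(|y-1|\le2\sqrt v)\ge c$. Also, $\int(1-h_{\rm bd})d\mu=N(1-2p)\le Cw^2$. So some $y_0$ with $|y_0|\le1+2\sqrt v$ has $h_{\rm bd}(y_0)\ge1-Cw^2$.

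Put $\zeta=\lambda_++2s_+\asymp w$, and
\[
\Lambda(z)=\ln h_{\rm bd}(\sqrt z)=\text{const}+\ln\cosh(\zeta\sqrt z)-s_+z.
\]
The second derivative of $\ln\cosh\sqrt t$ is continuous and negative on $[0,\infty)$. Hence $\Lambda''\le-cw^4$ on $[0,(1+C\rho)^2]$.

Suppose that $y>1+2\sqrt v$ and $h(y)=1$. Then $y\le1+C\rho$. Since $y$ maximizes $h$, and $h_{\rm in}$ is nonincreasing on $[1,\infty)$, we have $\Lambda'(y^2)\ge0$. Therefore
\[
cw^4(y^2-y_0^2)^2\le\Lambda(y^2)-\Lambda(y_0^2)\le Cw^2.
\]
This gives $y^2\le Cv$, and Lemma~\ref{lem:dual}(i) finishes the proof.
\end{proof}

A \emph{window} is a closed subinterval of $[-1,1]$ of length $50\sqrt v$. An interior test is \emph{regular} if $1/2\le sv\le2$.

\begin{lemma}\label{lem:win}
We have $N\le\sqrt{2/(\pi ev)}+2$. The regular tests with $x$ in any given window have $\Pi$-mass at least $1/N$. Every interval $H\subset I$ satisfies
\begin{equation}\label{eq:local}
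c|H|/\sqrt v-C\le\mu(H)\le C\big(1+|H|/\sqrt v\big).
\end{equation}
\end{lemma}
\begin{proof}
For a closed interval $J$, let $\mu_J$ have density $(2\pi ev)^{-1/2}$ on $J$, plus a unit atom at each end. Take an interior test with $x\in J$ and $sv\ge1/2$. The Lebesgue integral of $e^q$ beyond an end $z$ of $J$ is at most $e^{q(z)}\sqrt{\pi v/2}$. So
\[
\int e^qd\mu_J\ge\frac1{\sqrt{2\pi ev}}\int_\R e^qdy=\frac{e^{sv}}{\sqrt{2esv}}.
\]
The right side is at least $1$, and it exceeds $2$ when $sv>2$. A unit atom at $\pm1$ satisfies the constraints of the boundary tests at that point. Applying (\ref{eq:weak}) to $\mu_{[-1,1]}$ gives the first claim.

For a window $J=[z,z']$, let $\mu'=\mu_{[-1,z]}+\frac12\mu_J+\mu_{[z',1]}$. By Lemma~\ref{lem:crude}, $\|\mu'\|\le N-25/\sqrt{2\pi e}+5\le N-1$. Also $\int e^qd\mu'\ge1$ for $\Pi$-a.e.\ test, except possibly the regular tests with $x\in J$. So (\ref{eq:weak}) gives the second claim.

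If $v>1/625$, then $N$ and $|I|/\sqrt v$ are bounded, and (\ref{eq:local}) is trivial. Otherwise, every window contains the point $x$ of a regular test that satisfies Lemma~\ref{lem:dual}(ii) and (v). These give $\mu(|y-x|\le K\sqrt v)\le e^{2K^2}$ for every $K$, and $\mu(|y-x|\le2\sqrt v)\ge\frac34e^{-2}$. Covering and packing $H$ by such neighborhoods proves (\ref{eq:local}).
\end{proof}

\section{Collecting Multiple Attributes}\label{sec:multi}

\subsection{Existing Solutions and the Optimum}

The mechanisms of \cite{Wang,Zhao} sample some of the attributes, divide the budget among them, and perturb each one separately. Each reported attribute therefore pays separately for the requirement that every output be plausible under every input. We instead pay for this requirement once, by sending an uninformative tuple with probability of order $v/d$. This accounts for the term $\ln(d/v)$ in (\ref{eq:Psi}). The other two terms are the logarithm of the mass of a measure that dominates all the informative report distributions.

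\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge1$ and $0<v\le d$,
\[
|\epsilon_d(v)-\Psi_d(v)|\le C.
\]
\end{theorem}

The two directions are Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Note that $k\ge1/2$ and $e^{\Psi_d(v)}=(d/v)\sqrt k\,N^d$. In this section, $v_0\le1$ is a sufficiently small absolute constant, and $k_0$ is a sufficiently large one, chosen after $v_0$.

\subsection{A Mechanism from the Optimal Cover}

\begin{lemma}\label{lem:product}
There is a measure $\hat\mu$ on $I^d$, invariant under $y\mapsto-y$, such that $\|\hat\mu\|\le C\sqrt kN^d$ and
\[
\hat\mu\Big\{y:\sum_jq_j(y_j)\ge0\Big\}\ge1
\]
for all tests $q_1,\dots,q_d$.
\end{lemma}
\begin{proof}
We assume $k\ge k_0$ until Step 6. Put $\chi(a)=a^2e^{a/8}$.

\header\emph{Step 1: a cover with a margin.} Let $\nu=(1-\eta)\delta_0+\eta\,\mathrm{Unif}(I)$. For $v\le2$, take $\eta=1$. For $v>2$, take a constant $\eta>0$ so small that $\int y^2d\nu\le v/2$. In both cases, $N\nu$ dominates $c/\sqrt v$ times Lebesgue measure on $I$. We claim that every test has
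\[
N\int e^qd\nu\ge1-C_1w+c\chi(a).
\]
For $v\le2$ this follows from (F2), if $C_1\ge3$. For $v>2$, we have $\int q\,d\nu\ge-|\lambda|\ge-a/\sqrt v$. By (F2), $\int(e^q-1-q)d\nu\ge2c\chi(a)$ for some $c$. The claim follows from $a/\sqrt v\le ca^2+1/(4cv)$.

Define $\bar\mu=(1-1/k+C_1/d)\mu+(N/k)\nu$. It is even, has mass $N(1+C_1/d)$, satisfies (\ref{eq:local}), and obeys
\begin{equation}\label{eq:margin}
\int e^qd\bar\mu\ge1+c\chi(a)/k.
\end{equation}
Let $F=\sum_jq_j(y_j)$. We show that $\bar\mu^{\otimes d}(F\ge0)\ge c/\sqrt k$. Then $\hat\mu=C\sqrt k\,\bar\mu^{\otimes d}$ proves the lemma.

\header\emph{Step 2: tilting.} We may assume that some $q_j$ is nonzero. Then $\bar\mu^{\otimes d}(F>0)>0$ by (F2). Put
\[
Z_j=\int e^{q_j}d\bar\mu,\quad P_j=e^{q_j}\bar\mu/Z_j,\quad P=\textstyle\bigotimes_jP_j.
\]
Multiplying all tests by a common $t>0$ preserves the event $F\ge0$. As $t$ runs from $0$ to $\infty$, the resulting value of $\E_PF$ moves continuously from $0$ to $\infty$. So we may assume $\E_PF=1$. With $G=\sum_j\ln Z_j\ge0$,
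\begin{equation}\label{eq:tilt}
\bar\mu^{\otimes d}(F\ge0)=e^G\,\E_P[e^{-F};F\ge0].
\end{equation}
Let $\Gamma=G+2$, $\xi_j=q_j-\E_{P_j}q_j$, and $\sigma^2=\Var_P[F]$. Call $j$ \emph{large} if $\chi(a_j)>k$. By (\ref{eq:margin}), at most $C\Gamma$ indices are large, and
\begin{equation}\label{eq:sizes}
\sum_{j\text{ not large}}\chi(a_j)\le Ck\Gamma,\quad \max_ja_j\le C(\Gamma+\ln k).
\end{equation}
For $y\in I$ and $u=|y-x|/\sqrt v$, every test satisfies
\begin{equation}\label{eq:shape}
|q|\le a(1+u^2),\qquad q\le-au\ \text{ if }u>C_0.
\end{equation}
The second bound holds because $u>C_0$ forces $\lambda(y-x)\le0$.

\header\emph{Step 3: exponential moments.} We claim that, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:tails}
\sum_j\E_P\big[\xi_j^2e^{c_0|\xi_j|}\big]\le Ck\Gamma^2.
\end{equation}
Drop the index $j$. Let $b=\max_Iq\in[0,Ca]$, and let $H_t=\{y\in I:q\ge-t\}$. Concavity and $q(x)\ge0$ give $|H_t|\le t|H_1|$ for $t\ge1$. So (\ref{eq:local}) gives $\bar\mu(H_t)\le Ct(1+\bar\mu(H_1))$. Summing over levels,
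\[
B:=\E_Pe^{(b-q)/2}\le Ce^b\,\frac{1+\bar\mu(H_1)}Z\le Ce^b.
\]
If $a\ge1$, then $\bar\mu(H_1)\le C$ by (\ref{eq:shape}). Also $|q'|\le|\lambda|$ at the maximizer of $q$ on $I$, so $q\ge b-2$ within distance $\sqrt v/a$ of it. Thus $Z\ge ce^b/(ka)$, and $B\le Cka$ in this case.

Since $|\xi|\le(b-q)+\E_P(b-q)$, Jensen's inequality gives $\E_P[\xi^2e^{c_0|\xi|}]\le CB^{8c_0}$ for $c_0\le1/16$. Choose $c_0$ so small that this is at most $Ce^{a/8}$. The last quantity is at most $C(w+\chi(a))$, unless $a\le1\le v$. In that case $|q|\le Ca$ on $I$, which gives the same bound directly. So the indices that are not large contribute at most $Ck\Gamma$. Each large index contributes at most $C\sqrt{ka}\le Ck\Gamma$. This proves (\ref{eq:tails}).

\header\emph{Step 4: the variance is not too small.} We claim that
\begin{equation}\label{eq:var}
1+\sigma^2\ge ck\Gamma^{-C}.
\end{equation}
This is trivial if $\Gamma\ge k^{1/4}$, so assume otherwise. Fix a small constant $c_1$. By (\ref{eq:sizes}), for a suitable $K=C\ln\Gamma\ge1$,
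\[
\sum_{j:\,a_j>K}a_j\le Ce^{-K/8}k\Gamma+C\Gamma(\Gamma+\ln k)\le c_1k.
\]

Suppose that $v>v_0$, so that $|q_j|\le Ca_j$ on $I$. Let
\[
D_j=\ln\E_Pe^{-\xi_j}=\E_Pq_j-\ln Z_j+\ln\|\bar\mu\|.
\]
Then $\sum_jD_j\ge dR-G\ge k/3$. On the other hand, $D_j\le Ca_j$, and $D_j\le\E_P[e^{-\xi_j}-1+\xi_j]\le e^{Ca_j}\E_P\xi_j^2$. Hence $k/3\le e^{CK}\sigma^2+Cc_1k$, which gives (\ref{eq:var}).

Suppose that $v\le v_0$. At least $d/2$ indices have both $a_j\le K$ and $Z_j\le2$. Fix one. By (\ref{eq:local}), we can choose a constant $K_1$ with $\bar\mu(u\le K_1)\ge6$. Put $K_2=1+K_1^2$, and choose $K_3$ with $\bar\mu(C_0+2K_2\le u\le K_3)\ge1$. Both choices are possible when $v_0$ is small.

On the first set, $|q_j|\le K_2a_j$, so $Z_j\le2$ forces $K_2a_j\ge1$. On the second set, $-Ca_j\le q_j\le-2K_2a_j$. The values of $q_j$ on the two sets thus differ by at least $1$, and both sets have $P_j$-probability at least $ce^{-CK}$. So $\E_P\xi_j^2\ge ce^{-CK}$, and (\ref{eq:var}) follows.

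\header\emph{Step 5: the tail estimate.} Split the third moments at $|\xi_j|=L$. By (\ref{eq:tails}) and (\ref{eq:var}), a suitable $L=C\ln\Gamma\ge1$ gives
\[
\sum_j\E_P|\xi_j|^3\le L\sigma^2+Ce^{-c_0L/2}k\Gamma^2\le2L(1+\sigma^2).
\]
If $\sigma\ge40L$, the Berry--Esseen inequality gives
\[
P(1\le F\le1+40L)\ge\Big(\frac{40}{\sqrt{2\pi e}}-8\Big)\frac L\sigma\ge\frac1\sigma.
\]
If $\sigma<40L$, put $M=\E_PF^2=1+\sigma^2$. The Cauchy--Schwarz inequality gives $P(F\ge0)\ge1/M$, while $P(F>2M)\le1/(4M)$. In both cases,
\[
\E_P[e^{-F};F\ge0]\ge e^{-CL^2}/(1+\sigma).
\]
By (\ref{eq:tails}), $\sigma\le C\Gamma\sqrt k$. So (\ref{eq:tilt}) is at least $ce^{\Gamma-C\ln^2\Gamma}/\sqrt k\ge c/\sqrt k$.

\header\emph{Step 6: the case $k<k_0$.} If $v>1$, apply the result in dimension $\lceil k_0(1+v)\rceil$, with zero tests on the extra coordinates, and take the marginal. Its mass is bounded, since $R\le1/(2v)$. If $v\le1$, then $d\le2k_0$. Take counting measure on a symmetric grid in $[-1,1]$ that contains $\pm1$, has mesh at most $\sqrt v$, and has at most $CN$ points. Every test is nonnegative at some grid point, so the $d$-fold product works.
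\end{proof}

\begin{lemma}\label{lem:sep}
For every $x\in[-1,1]^d$, some probability measure $S_x\le\hat\mu$ has mean $x$ and variance at most $v$ in each coordinate.
\end{lemma}
\begin{proof}
Consider the vectors $(\E_SY_j,z_j)_{j\le d}$ with $z_j\ge\E_SY_j^2$, where $S\le\hat\mu$ is a probability measure. They form a convex set. It is closed, because the densities $dS/d\hat\mu$ form a weakly compact subset of $L^2(\hat\mu)$. Suppose that it misses $(x_j,x_j^2+v)_j$. Separation gives $g_j(y)=\beta_jy-s_jy^2$ with $s_j\ge0$ such that, for every $S$,
\[
\E_S\sum_jg_j(Y_j)<\sum_j\big(g_j(x_j)-s_jv\big).
\]
By (F1), there are then tests with $\E_S\sum_jq_j(Y_j)<0$ for every $S$. But by Lemma~\ref{lem:product}, the normalized restriction of $\hat\mu$ to $\{\sum_jq_j\ge0\}$ is an admissible $S$. This is a contradiction.
\end{proof}

Algorithm~\ref{alg:cover} turns these measures into a mechanism. Because of its first line, only finitely many $S_x$ have to be chosen.

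\begin{algorithm}[t]
\caption{Cover Mechanism.}\label{alg:cover}
\SetKwInOut{Input}{input}
\Input{$x\in[-1,1]^d$ and a parameter $0<v\le d$.}
Round each $x_j$, at random and without bias, to a neighbor in a finite grid of $[-1,1]$ with mesh at most $\sqrt{v/k}$; call the result $\tilde x$\;
With probability $m=v/(2d)$, draw $y\sim\hat\mu/\|\hat\mu\|$; otherwise, draw $y\sim S_{\tilde x}$\;
\Return $y/(1-m)$
\end{algorithm}

\begin{lemma}\label{lem:upper}
$\epsilon_d(v)\le\Psi_d(v)+C$.
\end{lemma}
\begin{proof}
In Algorithm~\ref{alg:cover}, the law of $y$ lies between $m\hat\mu/\|\hat\mu\|$ and $m\hat\mu/\|\hat\mu\|+\hat\mu$ for every input. So the budget is at most $\ln(1+\|\hat\mu\|/m)\le\Psi_d(v)+C$. The output is unbiased, because $\hat\mu$ is symmetric. Given $\tilde x$, its $j$-th coordinate has variance at most
\[
\frac{\tilde x_j^2+v}{1-m}+\frac{Cm(1+v)}{(1-m)^2}-\tilde x_j^2\le v+\frac{Cv}k.
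\]
Rounding adds at most $v/(4k)$. Hence $\MaxVar\le v(1+C_2/k)$ for a constant $C_2$. Now run the algorithm with parameter $v'=v/(1+C_2/k)$. Its worst-case variance is at most $v$, and $\Psi_d(v')\le\Psi_d(v)+C$ by Lemma~\ref{lem:mom}.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{lemma}\label{lem:lower}
Every unbiased $\epsilon$-LDP mechanism with $\MaxVar\le v$ has $\epsilon\ge\Psi_d(v)-C$.
\end{lemma}
\begin{proof}
If $d/v$ is bounded, then $\Psi_d(v)\le C$. So assume that $d/v$ exceeds a large constant.

\header\emph{Step 1: reduction to one output.} Let $\psi(\tau)=(sv)^3$ for interior tests, and $\psi=0$ for boundary tests. By Lemma~\ref{lem:reg}(i), $A:=d\,\E_\Pi\psi/k\le C$. Draw $\tau_1,\dots,\tau_d$ independently from $\Pi$. For $y\in\R^d$, put
\[
f_j=q_{\tau_j}(y_j)-\psi(\tau_j)/k,\qquad F=A+\sum_jf_j.
\]
Let $x$ be the tuple of the points of the tests. By the assumptions and (\ref{eq:env}),
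\[
A-\sum_j\frac{\psi(\tau_j)}k\le\int F\,dQ_x\le\int(e^\epsilon F_+-F_-)\,d\uQ.
\]
The left side has mean zero. So some $y$ has $e^\epsilon\E F_+\ge\E F_-$, where the expectations are over the tests. Fix this $y$.

By symmetry and Lemma~\ref{lem:mom},
\[
-\E_\Pi q(y_j)=\E_\Pi\big[s(v+x^2+y_j^2)\big]\ge c/v,
\]
where $x$ now denotes the point of a single test. For $v>v_0$, the inequality follows from $\E_\Pi[sv]\asymp w$. For $v\le v_0$, it follows from Lemma~\ref{lem:win}, as $[1/2,1]$ contains at least $cN$ disjoint windows. Thus $\E F_-\ge-\E F\ge cd/v$. It remains to prove $\E F_+\le CN^{-d}/\sqrt k$.

\header\emph{Step 2: tilting.} Define $\delta_j$ by $e^{-\delta_j}=N\E e^{f_j}$. Let $P_j=Ne^{\delta_j+f_j}\Pi$, $P=\bigotimes_jP_j$, and $\Delta=\sum_j\delta_j$. We have $1\ge h(y_j)=e^{-\delta_j}\E_{P_j}e^{\psi/k}$. Hence
\begin{equation}\label{eq:psi}
0\le\E_{P_j}\psi\le k\delta_j,\qquad h(y_j)\ge e^{-\delta_j}.
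\end{equation}
Since $\E F_+=e^{A-\Delta}N^{-d}\,\E_P[F_+e^{-F}]$, it suffices to show
\begin{equation}\label{eq:goal}
\E_P[F_+e^{-F}]\le Ce^\Delta/\sqrt k.
\end{equation}
This is trivial unless $k\ge k_0$ and $\Delta\le\ln k$, which we now assume.

Call $j$ \emph{good} if $\delta_j\le1$. At most $\ln k$ indices are not good. By (\ref{eq:psi}) and Lemma~\ref{lem:reg}(iii), a good index has $|y_j|\le1+C\rho$. Let $S$ be the sum of $f_j$ over the good indices. Under $P$, the left side of (\ref{eq:goal}) is at most $C\mathcal L(S)$. It is also at most $P(F>0)$.

\header\emph{Step 3: the case $v\le v_0$.} Let $j$ be good. Some window lies within distance $C\sqrt v$ of $y_j$. On its regular tests, $f_j\ge-K$ for a constant $K$. Since $v_0$ is small, there is a second window, at a larger but still bounded multiple of $\sqrt v$ from $y_j$, on whose regular tests $-C\le f_j\le-K-2$. By Lemma~\ref{lem:win}, both sets of tests have $P_j$-probability at least $c$. So $\mathcal L(f_j)\le1-c$. The Kolmogorov--Rogozin inequality gives $\mathcal L(S)\le C/\sqrt d$, which proves (\ref{eq:goal}).

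\header\emph{Step 4: the case $v>v_0$.} Here $N\le C$ and $R\asymp w$. Let $j$ be good. Lemma~\ref{lem:reg}(ii) gives $|f_j(\tau_\pm)|\le C$ and $P_j(\tau_+)\ge c$. Put $U_j=f_j-f_j(\tau_+)$. As $U_j$ vanishes with probability at least $c$, we have $\E_PU_j^2\le C\Var_P[f_j]$. Also $dP_j/d\Pi=\gamma_je^{U_j}$, where $\gamma_j=\E_Pe^{-U_j}\le C$.

There is an absolute constant $K$ such that
\begin{equation}\label{eq:neg}
\E_P[e^{-U_j};U_j<-K]=\gamma_j\Pi(U_j<-K)\le R/4.
\end{equation}
Indeed, $U_j$ is bounded on the boundary tests, and the interior tests have mass at most $Cw^2$. This proves (\ref{eq:neg}) when $v$ exceeds a large constant. For the remaining $v$, the point $y_j$ is bounded, so $\E_\Pi|U_j|\le C$ and Markov's inequality applies. It follows that
\begin{align*}
\E_Pf_j+R+\delta_j&=\ln\gamma_j+\E_PU_j\\
&\le\E_P[e^{-U_j}-1+U_j]\\
&\le C\Var_P[f_j]+R/4.
\end{align*}
Let $\sigma^2=\Var_P[S]$, and let $c_2$ be a small constant.

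Suppose that $\sigma^2\le c_2k$. Since $dR\ge k/2$, summing over the good indices gives $\E_PS\le-k/4$. So $P(S>-k/8)\le C/k$. Every index satisfies $f_j\le C+\psi^{1/3}$. By (\ref{eq:psi}), the sum of $(f_j)_+$ over the indices that are not good has mean at most $C(k\ln k)^{1/3}\ln k$. It therefore exceeds $k/16$ with probability at most $C/\sqrt k$. As $A\le k/16$, we get $P(F>0)\le C/\sqrt k$.

Suppose that $\sigma^2>c_2k$. On $\{U_j\ge-K\}$ we have $|U_j|^3\le C(U_j^2+\psi)$. By (\ref{eq:neg}), the complementary event contributes at most $Cw$ to $\E_P|U_j|^3$. So
\[
\sum_{j\text{ good}}\E_P|U_j|^3\le C(\sigma^2+k+k\Delta).
\]
The Berry--Esseen inequality gives $\mathcal L(S)\le C(1+\Delta)/\sqrt k$. This proves (\ref{eq:goal}) in all cases.
\end{proof}

\subsection{The Optimal Variance for a Given Budget}

\begin{corollary}\label{cor:var}
Let $\epsilon$ exceed a large absolute constant, and let $v_\epsilon$ solve $\Psi_d(v_\epsilon)=\epsilon$. Then, for every $d$,
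\[
\big|\ln V_d(\epsilon)-\ln v_\epsilon\big|\le C/\min\{d,\epsilon\}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:mom}, $\Psi_d$ is continuous, and it decreases in $\ln v$ with slope at least $1+cd/(1+v)$. By Lemma~\ref{lem:crude}, $\Psi_d(v)\le2d/v$. So $v_\epsilon\le2d/\epsilon$, and $d/(1+v_\epsilon)\ge c\min\{d,\epsilon\}$. Changing $\ln v_\epsilon$ by a suitable $\pm C/\min\{d,\epsilon\}$ therefore changes $\Psi_d$ by more than the constant of Theorem~\ref{thm:main}. Since $\epsilon$ is large, both changed values are at most $d$, and the theorem applies to them.
\end{proof}

\section{The Ellipsoid Mechanism}\label{sec:ell}

For bounded $d$, Corollary~\ref{cor:var} leaves a constant factor undetermined. This section finds that factor as $\epsilon\to\infty$. Here $d$ is fixed, and $o(\cdot)$ terms may depend on it.

Let $\omega_d$ be the volume of the unit ball of $\R^d$. For $0<\theta\le\pi/2$, put
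\[
g_\theta(t)=\sqrt{\csc^2\theta-t^2},\qquad T(\theta)=\frac{6\theta-\sin2\theta}{4\theta\sin^2\theta}.
\]
The substitution $t=\csc\theta\sin\phi$ gives
\begin{equation}\label{eq:arcsine}
\int_{-1}^1\frac{dt}{g_\theta}=2\theta,\qquad\frac1{2\theta}\int_{-1}^1\frac{t^2dt}{g_\theta}=T(\theta)-\csc^2\theta.
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa_d=\min_{0<\theta\le\pi/2}\frac{(2\theta)^d\,T(\theta)^{1+d/2}}{\omega_d\,(d+2)^{d/2}}.
\end{equation}
The objective tends to infinity at $0$ and has positive derivative at $\pi/2$. So the minimum is attained at some $\theta<\pi/2$.

Algorithm~\ref{alg:ell} replaces the central interval of PM by an ellipsoid. Each axis shrinks as the corresponding input coordinate approaches $\pm1$, which is where the uninformative report causes the most error.

\begin{algorithm}[t]
\caption{Ellipsoid Mechanism.}\label{alg:ell}
\SetKwInOut{Input}{input}
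\Input{$x\in[-1,1]^d$, a minimizer $\theta$ of (\ref{eq:kappa}), and $m>0$ with $r:=1+\sqrt{(d+2)m}\,\csc\theta<\csc\theta$.}
With probability $m$, draw $y_1,\dots,y_d$ independently, with density proportional to $1/g_\theta$ on $[-r,r]$\;
Otherwise, draw $y$ uniformly from the axis-parallel ellipsoid with center $x$ and semi-axes $\sqrt{(d+2)m}\,g_\theta(x_j)$\;
\Return $y/(1-m)$
\end{algorithm}

\begin{theorem}\label{thm:ell}
For each $d\ge1$, as $v\to0$,
\[
\epsilon_d(v)=(1+d/2)\ln(1/v)+\ln\kappa_d+o(1).
\]
Equivalently, $V_d(\epsilon)=(1+o(1))(\kappa_de^{-\epsilon})^{2/(d+2)}$ as $\epsilon\to\infty$. Algorithm~\ref{alg:ell} attains this value.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Algorithm~\ref{alg:ell} is unbiased. A uniform point of the ellipsoid has variance $mg_\theta(x_j)^2$ in coordinate $j$. By (\ref{eq:arcsine}), as $m\to0$, the variance of output coordinate $j$ is
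\[
m\big(x_j^2+g_\theta(x_j)^2+T(\theta)-\csc^2\theta\big)+o(m),
\]
which equals $mT(\theta)+o(m)$, uniformly in $x$. The ellipsoid lies in $[-r,r]^d$ and has volume $\omega_d((d+2)m)^{d/2}\prod_jg_\theta(x_j)$. On it, the density of Line 1 is $(1+o(1))(2\theta)^{-d}/\prod_jg_\theta(x_j)$. So the mechanism satisfies $\epsilon$-LDP with
\[
e^\epsilon=\frac{(1+o(1))(2\theta)^d}{\omega_d(d+2)^{d/2}\,m^{1+d/2}}.
\]
Taking $m=(1-o(1))v/T(\theta)$ gives the upper bound.

\header\emph{Lower bound.} Consider a sequence of unbiased $\epsilon$-LDP mechanisms with $\MaxVar\le v\to0$ and $e^\epsilon v^{1+d/2}\to\kappa<\infty$. We must show $\kappa\ge\kappa_d$.

Averaging over signed permutations of the coordinates preserves these properties, so we may assume that $\uQ$ is invariant under them. Put $m=\|\uQ\|$ and $M=\int y_1^2\,d\uQ$. Then
\[
0\le\int(y_j-x_j)^2\,d(Q_x-\uQ)\le v-M-mx_j^2.
\]
Along a subsequence, $(v-M)/v\to\alpha$ and $m/v\to\beta$, where $0\le\beta\le\alpha\le1$. Fix $\alpha'>\alpha$, and define
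\begin{align*}
\Phi_{\alpha,\beta}(x)&=\omega_d^{-1}(d+2)^{-d/2}\prod_j(\alpha-\beta x_j^2)^{-1/2},\\
b_x(y)&=\Big(1-\sum_j\frac{(y_j-x_j)^2}{(d+2)v(\alpha'-\beta x_j^2)}\Big)_+.
\end{align*}
For small $v$ and all $x$, (\ref{eq:env}) gives
\begin{equation}\label{eq:bump}
e^\epsilon\!\int b_x\,d\uQ\ge\int b_x\,d(Q_x-\uQ)\ge\frac2{d+2}-m.
\end{equation}
Also $\int b_x(y)\,dy=\frac2{d+2}v^{d/2}/\Phi_{\alpha',\beta}(x)$. The support of $b_x$ has diameter $O(\sqrt v)$, and $\alpha'-\beta x_j^2$ is Lipschitz and bounded away from zero on the cube. Hence, for $\varphi(x)=1$ and for $\varphi(x)=x_1^2$, uniformly in $y$,
\[
\int_{[-1,1]^d}\!\varphi(x)\Phi_{\alpha',\beta}(x)\,b_x(y)\,dx\le\frac{2v^{d/2}}{d+2}\big(\varphi(y)+o(1)\big).
\]
Integrate (\ref{eq:bump}) against $\varphi\,\Phi_{\alpha',\beta}\,dx$. Let $v\to0$, and then let $\alpha'\downarrow\alpha$. With integrals over the cube, we obtain
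\begin{equation}\label{eq:two}
\kappa\beta\ge\int\Phi_{\alpha,\beta},\qquad\kappa(1-\alpha)\ge\int x_1^2\,\Phi_{\alpha,\beta}.
\end{equation}

By Fatou's lemma, the pairs $0\le\beta\le\alpha\le1$ that satisfy (\ref{eq:two}) form a compact set. All of them have $\beta>0$ and $\alpha<1$. Choose a pair that maximizes $\alpha-\beta$. Lowering $\beta$ or raising $\alpha$ decreases $\Phi_{\alpha,\beta}$, so both inequalities are equalities for this pair. Write $\sin^2\theta=\beta/\alpha$. By (\ref{eq:arcsine}), the quotient of the two equalities gives $1/\beta=T(\theta)$. The first equality then says that $\kappa$ is the objective of (\ref{eq:kappa}) at $\theta$. Thus $\kappa\ge\kappa_d$.
\end{proof}

Given any accuracy, Corollary~\ref{cor:var} achieves it for all sufficiently large $d$ and $\epsilon$, and Theorem~\ref{thm:ell} handles the finitely many remaining dimensions. So the two results determine $V_d(\epsilon)$ within a factor $1+o(1)$ as $\epsilon\to\infty$, uniformly in $d$.

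\section{Related Work}\label{sec:related}

The worst-case variance criterion studied here is that of Wang et al.~\cite{Wang}, and the comparisons in \cite{Wang,Zhao} are between particular mechanisms. The optimality results of \cite{Baek,Park} concern one attribute. Step 1 of Lemma~\ref{lem:lower} is a $d$-dimensional use of the weak duality in those two papers; see \cite[Prop.~5.4]{Park}. That duality builds on the extremal mechanisms of Kairouz et al.~\cite{KOV}. The dual solution of \cite{Park} also has atoms at the endpoints, and rounding the input to a grid is used in \cite{Baek}.

For vectors, minimax rates up to constant factors are due to Duchi et al.~\cite{DJW} for bounded budgets. Bhowmick et al.~\cite{Bhowmick} and Duchi and Rogers~\cite{DR} treat budgets up to the order of $d$. Asi et al.~\cite{AFT} prove that the PrivUnit mechanism of \cite{Bhowmick} is exactly optimal on the sphere, by an argument that uses rotational symmetry. Our contribution relative to these works is additive accuracy in the budget on the cube, uniformly over all regimes.

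Mixing an informative report with an uninformative one underlies PM, PrivUnit and the staircase mechanisms. The exponent $2/3$ for $d=1$ appears in \cite{GV,Zhao}, and a dimension-dependent exponent for additive noise appears in \cite{GV2}. Theorem~\ref{thm:ell} adds the input-dependent shape, the constant, and a converse for all unbiased mechanisms.

The program defining $R$ is modeled on Csisz\'ar's dual form of the rate--distortion function~\cite{Csiszar}. Duchi et al.~\cite{PAL} study unbiased channels of least mutual information as a privacy notion in its own right. Exponential tilting followed by a normal approximation is the method of Bahadur and Rao~\cite{BR}. The term $\frac12\ln k$ parallels the logarithmic redundancy of lossy source coding~\cite{ZYW,Fan}. Here the estimates must hold uniformly over all tuples of tests and all $v$, which is the purpose of the margin (\ref{eq:margin}), the penalty $\psi$, and Section~\ref{sec:single}.

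\section{Conclusion}\label{sec:concl}

We determined the budget needed to collect $d$ numeric attributes with a given worst-case variance, up to an absolute additive constant, and found that constant in the small-variance limit for every $d$. The results concern unbiased mechanisms on numeric attributes. We have not estimated the constant in Theorem~\ref{thm:main}, and the theorem does not give sharp information at bounded budgets. Algorithm~\ref{alg:ell} is easy to implement, whereas Algorithm~\ref{alg:cover} relies on a separation argument. An efficient sampler with the guarantee of Theorem~\ref{thm:main} remains to be found.

\end{document}
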